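\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,paralist,natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\begin{document}
\title{Optimal Time of Agentic Systems without References}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how efficiently a hierarchical agent with finite context can evaluate a computation graph when it cannot retrieve its past results.
The known exponential gap between Finite Quest Decision Processes (FQDPs) and their reference-augmented counterparts compares the costs of two particular strategies, $O(2^N)$ and $O(N^2\log N)$.
We prove that every FQDP needs $2^{\Omega(N)}$ operations, however it encodes its messages and even if it may guess.
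We also show that the base $2$ is not optimal: for every $\epsilon>0$, some FQDP runs in time $O((1+\epsilon)^N)$.
We then find the best exponent.
With $P$ possible requests and replies of fixed size, it is $N/P$ up to polylogarithmic factors in $P$.
With messages of $k$ values and operations of in-degree up to $3k$, the optimal time is $k^{(1+o(1))N/(2k)}$.
Agents that sample their actions and may err still need $2^{\Omega(\sqrt N/\log N)}$ operations.
\end{abstract}

\section{Introduction}

Agentic AI systems often cope with a limited context by delegating.
A language model (LM) splits a task into sub-tasks, solves each in a fresh context, and keeps only the answer.
Some systems also maintain a store from which earlier answers can be retrieved.

\citet{viriyasuthee2026} formalized both designs in the Quest Graph framework.
The purely hierarchical Finite Quest Decision Process (FQDP) and its non-deterministic variant (NFQDP) correspond to pushdown automata, while the reference-augmented process (RQDP) is Turing complete.
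That paper concludes that this hierarchy yields an exponential gap in efficiency.
On a computation graph with $N$ nodes, an RQDP takes $O(N^2\log N)$ operations, and an FQDP or NFQDP takes $O(2^N)$.
The second figure, and the matching count of $2^{N-1}$, come from analyzing one strategy, which recomputes each dependency whenever it is needed.

In this work, we ask how fast the \emph{best} agent without references can be.

Consider the Fibonacci recurrence.
Direct recursion takes exponential time, but an agent that returns two consecutive values from each sub-task takes linear time and needs no references.
An agent might also pass values downward, return combinations of values, or return a description of the operations themselves.
A separation must rule out all such strategies at once.

The closest earlier lower bounds avoid this difficulty by treating values as indivisible.
Following \citet{paterson1970}, \citet{pippenger1980} proved exponential gaps in running time between program schemes, using a pebble game with an auxiliary pushdown.
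\citet{zhao2026} transfer pebbling bounds to LM agents under a provenance assumption, in which stored blocks are values of graph vertices.
Such assumptions matter: for tree evaluation, \citet{cook2024} used encoded values to beat the space bound that pebbling suggests.
For recursive LMs, \citet{yang2026} note that repeated calls may inflate the running time when there is no memoization.

Our lower bounds make no assumption about what a message means.
They adapt round elimination for pointer chasing \citep{papadimitriou1984,nisan1993}, and they maintain families of indistinguishable inputs, as \citet{chen2024} do for transformers.
The new step is to count recursive calls in place of rounds, with enough precision to obtain the leading constant of the exponent.
Our upper bounds build on the classical idea of returning several values together \citep{burstall1977}.

\begin{table}[ht!]
\centering
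\begin{tabular}{l|ll}
\toprule
Agentic system & Lower bound & Upper bound\\
\midrule
FQDP, $P$ requests & $2^{\Omega(N/(P\log^5P))}$ & $2^{O(N\log P/P)}$\\
NFQDP, $P$ requests & $2^{\Omega(N/(P^2\log^5P))}$ & $2^{O(N\log P/P)}$\\
FQDP, $k$-value messages, $C\ge3k$ & $k^{(1-o(1))N/(2k)}$ & $k^{(1+o(1))N/(2k)}$\\
Sampling FQDP, $P$ requests & $2^{\Omega_P(\sqrt N/\log N)}$ & $2^{O(N\log P/P)}$\\
RQDP \citep{viriyasuthee2026} & & $O(N^2\log N)$\\
\bottomrule
\end{tabular}
\caption{Summary of main results: operations needed to evaluate a computation graph with $N$ nodes and in-degree bound $C$, for large $N$. In the rows with $P$, the values, $C$ and the number of replies are fixed. The previous bound for the FQDP and NFQDP was $O(2^N)$.}
\label{tab:summary}
\end{table}

\section{Computation Graphs and Agent Functions}

\subsection{Definitions and Mechanics}

Fix a finite set of values $\Sigma$, with $\sigma=|\Sigma|\ge2$, and an in-degree bound $C\ge2$.
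We write $\log$ for $\log_2$.

A \term{Bounded Maximum-Dependency Computation Graph} (BMCG) has \term{nodes} $1,\dots,N$.
Node $1$ holds a constant.
Each node $j\ge2$ is the root of an ordered tree whose leaves, from left to right, are the nodes $1,\dots,j-1$.
The other internal vertices of this tree are \term{proxies}.
An internal vertex has $d\le C$ dependencies, with $d\ge2$ for proxies, and carries an operation $\Sigma^d\to\Sigma$.
We write $\theta_j$ for the labeled tree of node $j$ and $y_j$ for its value.
The task is to compute $y_N$.

An FQDP grows a tree of quests, each with a goal and a response from finite sets $\mathcal G$ and $\mathcal R$ and with a bounded number of children.
\citet{viriyasuthee2026} describes informally how it traverses a BMCG, and we make that description precise as follows.
Every quest has a \term{location} in the graph, and the root quest is located at node $N$.
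The quest in focus can take three actions:
\begin{inparaenum}
\item \term{discover an input}, which describes its location: the operation, the number of dependencies, and which of them are nodes;
\item \term{discover a sub-quest}, with a chosen goal, located at the same vertex or at a chosen dependency; and
\item \term{complete} with a response, which returns the focus to its parent or, at the root, stops the run.
\end{inparaenum}
Thus sub-quests follow dependency edges, and the environment stores nothing for the agent.
The answer is read from the response of the root.

The agent function sees the goal of the focus and the goals and responses of its children.
The original model also shows it the parent's goal.
Copying that goal into the child's goal has the same effect, and at most squares the number of goals.

The \term{time} $T(N)$ of an agent is the largest number of actions it takes on a BMCG with $N$ nodes.
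A \term{non-deterministic} agent may choose among several actions.
Some run must stop, every run that stops must give $y_N$, and only the shortest such run is charged.
This covers the NFQDP.
Separating the discovery of a sub-quest from its pursuit reveals nothing new, and a pre-built exploration tree can be guessed and checked as it is traversed.

\subsection{Requests and Replies}

A \term{handoff} is the root quest, or a quest located at a node whose parent is located elsewhere.
Its goal is a \term{request} and its final response is a \term{reply}.
We write $P$ and $R$ for the numbers of possible requests and replies.
Every agent of the original model has $P\le|\mathcal G|^2$ and $R\le|\mathcal R|$.

The \term{session} of a handoff at node $j$ consists of that quest and all descendants reached without passing another handoff.
Its behavior depends only on its request, on $\theta_j$, and on the replies to the handoffs it opens, all of which are at nodes below $j$.
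\emph{This is the only property of agents used in our lower bounds.}
They therefore hold even if the agent depends on $N$ and each session has unlimited memory.

The \term{rate} of an agent is $\limsup_N\frac1N\ln T(N)$.
Let $\rho(P,R)$ be the infimum of the rates of deterministic FQDP agents with at most $P$ requests and $R$ replies.
Their other goals and responses may range over any finite sets.
In this notation, the previous result is $\rho(1,\sigma)\le\ln2$.

\section{Finite Quest Decision Processes}

We first show that no choice of messages avoids exponential time.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ such that every deterministic agent with $P$ requests and $R$ replies that evaluates all BMCGs with $N$ nodes satisfies
\[
\log T(N)\ \ge\ \frac{cN}{PR\,\log^5(2PR)}-2 .
\]
For non-deterministic agents, the same holds with $(PR)^2\log^5(2PR)$ in the denominator.
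The hard graphs use only Boolean values, and the shapes of their trees may be prescribed arbitrarily.
\end{thm}

\begin{proof}[Proof Sketch]
We build the graph in layers of $w$ nodes, each computing a function of the previous layer.
We maintain a family of graphs in which the last layer takes every possible vector of values, and in which a run pays at least $t$ handoffs for each coordinate it relies on.

Sessions in the next layer that rely on few coordinates can be described by a table much shorter than the description of a function.
Many functions therefore share a table, and at a suitable input these functions take every value.
We fix that input and let the functions vary.
A run can now tell them apart only through sessions that rely on many old coordinates, or that combine two such sub-computations.
This multiplies $t$ by at least $2$.
The full proof is in Appendix~\ref{app:lower}.
\end{proof}

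An RQDP with one reference per node evaluates each node once, and so uses $O(N^2)$ actions \citep{viriyasuthee2026}.
Theorem~\ref{thm:lower} thus separates the models themselves.
It also shows that a few references do not help.

\begin{cor}
An RQDP with a fixed finite set of references needs time $2^{\Omega(N)}$.
With $o(\log N)$ references and fixed $\mathcal G$ and $\mathcal R$, it needs time $2^{N^{1-o(1)}}$.
\end{cor}

\begin{proof}
With $M$ references, the store holds the latest response, if any, for each of them.
Add the current reference and the store to each request, and add the updated store to each reply.
Sessions can then perform all retrievals themselves.
This gives $PR=2^{O(M)}$, and Theorem~\ref{thm:lower} applies.
\end{proof}

\subsection{Larger Requests}

The constant in the exponent of Theorem~\ref{thm:lower} shrinks as $P$ grows.
This reflects a real saving, and the dependence on $P$ is almost exact.

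\begin{thm}\label{thm:requests}
Fix $\Sigma$, $C$ and $R\ge\sigma$. As $P\to\infty$,
\[
\Omega\!\left(\frac1{P\log^5P}\right)\ \le\ \rho(P,R)\ \le\ O\!\left(\frac{\log P}{P}\right).
\]
In particular, for every $\epsilon>0$, some FQDP evaluates all BMCGs in $O((1+\epsilon)^N)$ operations.
\end{thm}

\begin{proof}[Proof Sketch]
The lower bound is Theorem~\ref{thm:lower}.
For the upper bound, divide the nodes into blocks of $d=\Theta(P)$.
Once the values before a block are substituted, each node of the block computes a function that can be described in $O(d)$ bits.
A request names one of these bits.
One session collects all the descriptions and evaluates the block itself.
The cost then grows by a factor $O(d^3)$ per block, compared with $2^d$ for direct recursion.
Appendix~\ref{app:upper} gives the details.
\end{proof}

\subsection{Wide Operations}

The preceding agent uses its requests to read the operations of other nodes.
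This is impossible when an operation takes more arguments than the messages can carry.
In that setting we obtain the leading constant of the rate.

\begin{thm}\label{thm:sharp}
Let requests and replies each hold $k$ values, and let $C\ge3k$.
As $k\to\infty$, uniformly in $\Sigma$ and $C$,
\[
\rho(\sigma^k,\sigma^k)=(1+o(1))\,\frac{\ln k}{2k}.
\]
If $C\ge5k$, every non-deterministic agent with these messages has rate at least $(1-o(1))\frac{\ln k}{4k}$.
\end{thm}

\begin{proof}[Proof Sketch]
A session can obtain about $k$ values from its request and about $k$ more from one reply.
A chain of sessions can therefore share the nearest $(2-o(1))k$ values.
Each session fetches the more distant values separately, which costs a factor $k^{1+o(1)}$ for every $2k$ nodes.
Conversely, in layers of width $(2+o(1))k$ the argument for Theorem~\ref{thm:lower} multiplies the cost by $k^{1-o(1)}$ per layer.
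The two halves are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.
\end{proof}

\section{Sampling Quest Decision Processes}

LMs are often run at positive temperature.
A \term{sampling} agent draws each action, with fresh randomness, from a distribution determined by its local context.
It has time $T(N)$ if, on every BMCG with $N$ nodes, it stops with the correct answer within $T(N)$ actions with probability at least $2/3$.
Theorem~\ref{thm:lower} does not cover such agents, because they may err.
The separation nevertheless persists.

\begin{thm}\label{thm:sampling}
For fixed $P$ and $R$, every sampling agent has time $2^{\Omega(\sqrt N/\log N)}$.
\end{thm}

The proof, in Appendix~\ref{app:sampling}, replaces tables of replies by tables of rounded probabilities.
Each entry then takes about $\log T$ bits, which lengthens the layers and accounts for the square root.

\section{Conclusion}

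In this work, we analyzed all hierarchical agents that traverse a computation graph along its dependencies. We showed that:
\begin{inparaenum}
\item every FQDP and NFQDP needs exponential time, so the advantage of references holds against every strategy;
\item the previous base $2$ can be lowered to any constant above $1$;
\item the optimal rate is $1/P$ up to polylogarithmic factors for fixed replies, and $(1+o(1))\ln k/(2k)$ for $k$-value messages and wide operations; and
\item sampling does not restore polynomial time.
\end{inparaenum}
Table~\ref{tab:summary} collects these results.
The exact rates for non-deterministic agents remain open, as does the question of whether a sampling FQDP can run in time $2^{o(N)}$.

\section{Declaration of LM Usage}

The results and text of this paper were produced by an AI language model. The proofs have not been machine-checked.

\appendix

\section{Lower Bounds for Quest Decision Processes}
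\label{app:lower}

Fix an agent, possibly non-deterministic, with $P$ requests and $R$ replies.
Fix also a width $w\ge1$, and write $[w]=\{1,\dots,w\}$.

\begin{defn}
A \term{claim} at node $j$ is a triple $(j,p,r)$, where $p$ is a request and $r$ is a reply.
A \term{rule} of $\theta_j$ consists of a conclusion $(j,p,r)$ and a finite list of premises, which are claims at lower nodes.
It states that a session on $\theta_j$ with request $p$ can open the listed handoffs, receive the listed replies, and complete with $r$.
A \term{derivation} is a finite tree of \term{steps}, each labeled by a claim, in which every step and its children form a rule.
Its size is the number of steps.
\end{defn}

Sessions interact only through requests and replies.
Hence the derivations of claims at $N$ with the initial request are exactly the trees of handoffs of the runs that stop.
The size of a derivation is at most the number of actions in its run.
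Whether a claim at $j$ is derivable depends only on $\theta_1,\dots,\theta_j$.
For a deterministic agent, each node and request have at most one derivable reply in a given graph.

\begin{defn}
A \term{stage} is a family of graphs $(G_u)_{u\in\Sigma^w}$ on the same nodes, with distinguished nodes $v_1,\dots,v_w$.
In $G_u$, node $v_i$ has value $u_i$ and its tree depends only on $u_i$. All other trees are independent of $u$.

The stage has \term{strength} $t$ if every derivation of size $S$ in any $G_u$ has a \term{support} of size at most $S/t$.
A support is a set $I\subseteq[w]$ such that the derived claim is derivable in $G_{u'}$ whenever $u'$ agrees with $u$ on $I$.
\end{defn}

\begin{lem}\label{lem:basic}
\begin{inparaenum}[(a)]
\item There is a stage of strength $1$ on $w$ nodes.
\item Appending a node with a fixed tree to a stage preserves its strength.
\item If a stage of strength $t$ has fewer than $N$ nodes, and the agent evaluates all BMCGs with $N$ nodes, then $T(N)\ge t$.
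\end{inparaenum}
\end{lem}

\begin{proof}
(a) Let node $i$ compute the constant $u_i$. The set of nodes that occur in a derivation is a support.

(b) For a derivation whose root is at the new node, take the union of the supports of the subtrees at the children of the root.

(c) Append fixed nodes up to $N$, with node $N$ copying $v_1$.
A stopping run with fewer than $t$ actions would give a derivation with empty support.
The same answer would then be derivable in every $G_u$, although $y_N=u_1$ varies.
\end{proof}

Let $m\ge2$ be an integer.
Let $\mathcal A$ be the set of partial assignments of values to fewer than $m$ coordinates in $[w]$, so that $|\mathcal A|\le(w\sigma+1)^{m-1}$.
Put
\[
K=\begin{cases}PR\log(2wPR)&\text{for a deterministic agent,}\\ w(PR)^2&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{lem:layer}
Let $(G_u)$ be a stage of strength $t$ on $n$ nodes.
Suppose that for each $i\in[w]$ and each $f:\Sigma^w\to\Sigma$, node $n+i$ has a tree $\theta_i[f]$ that gives it the value $f(u)$ on top of $G_u$, whatever the trees at nodes $n+1,\dots,n+i-1$.
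If
\begin{equation}\label{eq:width}
w\sigma|\mathcal A|K<\sigma^w,
\end{equation}
then there is a stage of strength $mt/2$ whose nodes are $1,\dots,n+w$ and whose distinguished nodes are the last $w$.
\end{lem}

\begin{proof}
Call the nodes up to $n$ \emph{old} and the others \emph{new}.

\medskip\noindent\textbf{Profiles.}
We choose nonempty sets of functions $F_1,\dots,F_w$ in order.
Suppose $F_1,\dots,F_{i-1}$ are chosen, and let $\alpha\in\mathcal A$.
Consider all graphs on $n+i-1$ nodes that consist of some $G_u$ with $u$ extending $\alpha$, followed by trees $\theta_1[f_1],\dots,\theta_{i-1}[f_{i-1}]$ with each $f_l\in F_l$.
Let $D_i(\alpha)$ be the set of claims derivable in all of these graphs.
Let $D_i^+(\alpha)$ be the set of claims at new nodes that are derivable in at least one of them.

The \emph{profile} of $f$ at $i$ is the set of triples $(c,\alpha,c')$ such that:
\begin{itemize}
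\item $c$ is a claim at $n+i$, $\alpha\in\mathcal A$, and $c'\in D_i^+(\alpha)\cup\{*\}$, where $*$ is a dummy symbol; and
\item $\theta_i[f]$ has a rule with conclusion $c$ and with all premises in $D_i(\alpha)\cup\{c'\}$.
\end{itemize}
Let $F_i$ be a largest set of functions with the same profile at $i$.

We claim that there are at most $2^{|\mathcal A|K}$ profiles.
In general this holds because there are at most $PR\cdot|\mathcal A|\cdot wPR$ triples.

For a deterministic agent, the claims of $D_i(\alpha)\cup\{c'\}$ are all derivable in a single graph, so they give at most one reply to any handoff.
For each request $p$ and each $\alpha$, run the session on $\theta_i[f]$ with replies taken from $D_i(\alpha)$.
\begin{itemize}
\item If it completes, record its reply.
\item If it reaches an unanswered handoff at a new node $j'$ with request $p'$, record $(j',p')$. For each $r'$, record also the reply, or the failure to complete, that results from using $D_i(\alpha)\cup\{(j',p',r')\}$.
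\item Otherwise, record failure.
\end{itemize}
These records determine the profile.
Each has at most $R+1+(w-1)P(R+1)^R\le(2wPR)^R$ possibilities, and there are $P|\mathcal A|$ records.
This proves the claim.

\medskip\noindent\textbf{The new stage.}
By the claim, $F_i$ contains at least a fraction $2^{-|\mathcal A|K}$ of all functions.
Let $b_i$ be the number of points $u$ at which $\{f(u):f\in F_i\}\ne\Sigma$.
The same fraction is at most $(1-1/\sigma)^{b_i}\le2^{-b_i/\sigma}$, so $b_i\le\sigma|\mathcal A|K$.
By \eqref{eq:width}, there is a point $u^*$ at which every $F_i$ takes every value.
Choose $f_i^a\in F_i$ with $f_i^a(u^*)=a$.
For $z\in\Sigma^w$, let $H_z$ be $G_{u^*}$ followed by the trees $\theta_i[f_i^{z_i}]$.
Then $(H_z)$ is a stage, and it remains to bound its strength.

Take a derivation of size $S$ in $H_z$.
If its root is at an old node, the empty set is a support, so assume that it is at a new node.
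Each maximal subtree of old steps is a derivation in $G_{u^*}$.
Give its root $x$ a support $J(x)$ for the old stage, of size at most $1/t$ times the size of the subtree.
Working upward, define the following for each new step $x$:
\begin{itemize}
\item $J(x)$ is the union of $J(x')$ over the children $x'$ that are not loaded. Old steps are never loaded.
\item $x$ is \emph{heavy} if $|J(x)|\ge m$ or if $x$ has at least two loaded children.
\item $x$ is \emph{loaded} if it is heavy or has a loaded child.
\end{itemize}
When $x$ is not heavy, the restriction $\alpha_x$ of $u^*$ to $J(x)$ belongs to $\mathcal A$.
Let $I$ be the set of $i$ such that some heavy step lies at node $n+i$.

\medskip\noindent\textbf{The set $I$ is a support.}
We first show, by upward induction, that
\begin{quote}
$(\dagger)$ if a step $x$ at $n+i$ is not heavy, then the claim of each unloaded child $x'$ of $x$ lies in $D_i(\alpha_x)$.
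\end{quote}
If $x'$ is old, this holds because $J(x')\subseteq J(x)$ is a support.
Suppose $x'$ is at a new node $n+l$ and has claim $c$.
It is not heavy and has no loaded child.
By induction, the claims of all its children lie in $D_l(\alpha_{x'})$.
So $(c,\alpha_{x'},*)$ belongs to the common profile of $F_l$.
Hence $c$ is derivable for every $u$ extending $\alpha_{x'}$ and all choices from $F_1,\dots,F_l$.
Since $\alpha_x$ extends $\alpha_{x'}$, we get $c\in D_i(\alpha_x)$.

Now let $z'$ agree with $z$ on $I$.
We show, again by upward induction, that the claim of every step is derivable in $H_{z'}$.
Old steps are unaffected.
At a heavy step the tree is the same in $H_z$ and $H_{z'}$, so the same rule applies.

Let $x$ be a step at $n+i$ that is not heavy, and let $c$ be its claim.
Let $c'$ be the claim of its only loaded child, or $*$ if it has none.
In the first case $c'\in D_i^+(\alpha_x)$, because $c'$ is derivable in $H_z$.
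By $(\dagger)$, the triple $(c,\alpha_x,c')$ belongs to the common profile of $F_i$.
So the tree of $n+i$ in $H_{z'}$ has a rule for $c$ with premises in $D_i(\alpha_x)\cup\{c'\}$.
The claims of $D_i(\alpha_x)$ are derivable in $H_{z'}$ by definition, and $c'\neq *$ is derivable there by induction.
Hence so is $c$.

\medskip\noindent\textbf{The set $I$ is small.}
Let $h$ be the number of new steps with $|J(x)|\ge m$.
The loaded steps, if there are any, form a subtree containing the root.
Every leaf of this subtree has $|J(x)|\ge m$, so it has at most $h$ leaves and fewer than $h$ branching steps.
Thus there are at most $2h$ heavy steps, and $|I|\le2h$.

For a loaded step $x$, the set $J(x)$ is the union of the supports of the maximal old subtrees whose nearest loaded ancestor is $x$.
These subtrees have total size at least $t|J(x)|$, and different loaded steps use different subtrees.
Therefore $S\ge hmt$, and $|I|\le S/(mt/2)$.
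\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Restrict attention to two values, named $0$ and $1$, and extend operations arbitrarily to the others.
We may then apply the lemmas with $\sigma=2$.
Take $m=4$, and let $w$ be the least positive integer with $2w(2w+1)^3K<2^w$.
Then \eqref{eq:width} holds and $w=O(\log(2PR))$.
The inequality fails at $w-1$, so $2^w=O(PR\log^5(2PR))$ for a deterministic agent and $2^w=O((PR)^2\log^5(2PR))$ in general.

Given a stage, append $2^w$ \term{helper} nodes, one for each $a\in\{0,1\}^w$, which test whether the distinguished nodes have the values $a$.
Their trees are fixed, so the strength is preserved by Lemma~\ref{lem:basic}(b).
Any function of $u$ is now a disjunction of helpers.
Both conjunctions of literals and disjunctions can be computed on a tree of any shape, by letting each operation ignore its irrelevant arguments.
Lemma~\ref{lem:layer} therefore doubles the strength at a total cost of $2^w+w$ nodes.

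For $N>w$, Lemma~\ref{lem:basic} now gives
\[
\log T(N)\ge\left\lfloor\frac{N-w-1}{2^w+w}\right\rfloor\ge\frac{N}{2^w+w}-2.
\]
For $N\le w$, the right side is negative.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:sharp}]
Let $P=R=\sigma^k$ and $m=\lfloor k/\log^2k\rfloor$.
Put $w=\gamma k+\lceil3k/\log k\rceil$, where $\gamma=2$ for deterministic agents and $\gamma=4$ otherwise.
For large $k$ we have $w\le C$ and, uniformly in $\sigma$,
\[
\log_\sigma|\mathcal A|\le m\log(4w)\le\frac{2k}{\log k},
\qquad
\log_\sigma(w\sigma K)=\gamma k+O(\log k).
\]
So \eqref{eq:width} holds.

No helpers are needed here.
The distinguished nodes are consecutive and $w\le C$, so a later node can have a tree in which they are the dependencies of a single vertex.
That vertex computes $f$, and the vertices above it copy its value.
Each group of $w$ nodes thus multiplies the strength by $m/2$, and
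\[
\ln T(N)\ge\left(\left\lfloor\frac{N-1}{w}\right\rfloor-1\right)\ln\frac m2 .
\]
The rate is at least $\ln(m/2)/w=(1-o(1))\ln k/(\gamma k)$.
\end{proof}

\section{Upper Bounds for Finite Quest Decision Processes}
\label{app:upper}

We describe agents as recursive programs with finitely many local states, whose calls go to the current location or to a dependency.
Such a program runs on an FQDP with constant overhead and two children per quest, by the replica device of \citet{viriyasuthee2026}.
A quest keeps the local state in its goal and opens one input or sub-quest.
It then opens a replica of itself at the same location with the updated state, and passes the replica's response upward.
Replicas are not handoffs.

In this way a session at $j$ can traverse $\theta_j$ from right to left in $O(j)$ actions, carrying any bounded amount of data.
In particular, it can open a handoff at $j-\delta$ for any bounded $\delta\ge1$, or find that this node does not exist.
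Every session below makes a bounded number of traversals.
The time is therefore $O(N)$ times the number of handoffs, and this factor does not affect the rate.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:requests}]
Divide the nodes into consecutive blocks of $d$.
For a node $j$, let $e=(j-1)\bmod d$ and $b=j-1-e$, so that its block begins at $b+1$.
A session finds $e$ by counting the leaves of $\theta_j$ modulo $d$.
The \emph{residual} of $j$ is the function of $y_{b+1},\dots,y_{j-1}$ obtained by substituting $y_1,\dots,y_b$ into $\theta_j$.

There are few possible residuals.
For $e\le1$, a residual is a constant or a unary map.
For $e\ge2$, absorb all constant subtrees and unary operations into the neighboring operations.
What remains is an ordered tree with $e$ leaves and fewer than $2e$ vertices, labeled by operations of arity at most $C$.
Hence, for each $e<d$, there are at most $2^{\kappa d}$ residuals, where the positive integer $\kappa$ depends only on $\Sigma$ and $C$.
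Fix an encoding of them by $\kappa d$ bits.

The agent has two kinds of requests.
\begin{itemize}
\item $\mathsf{Bit}_i$ at $j$, for $1\le i\le\kappa d$: compute the residual of $j$ and reply with bit $i$ of its code.
One traversal suffices. It treats the first $e$ leaves it meets as variables and requests $\mathsf{Value}$ at each of the others. Each subtree returns its truth table in these variables.
\item $\mathsf{Value}$ at $j$: obtain the codes of nodes $b+1,\dots,j-1$ through $\mathsf{Bit}$ requests, and compute the residual of $j$ as above.
Evaluate $y_{b+1},\dots,y_j$ in order, and reply with $y_j$.
\end{itemize}
The root request is $\mathsf{Value}$.
All local states are finite, and there are $\kappa d+1$ requests and $\sigma$ replies.

Let $x_n$ be the largest number of handoffs used by $\mathsf{Value}$ at a node of block $n$. Then
\[
x_n\le\kappa d^2\Bigl(1+d\sum_{l<n}x_l\Bigr).
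\]
By induction, $1+\sum_{l\le n}x_l\le(1+\kappa d^3)^n$.
The rate is at most $\ln(1+\kappa d^3)/d$.
Taking $d=\lfloor(P-1)/\kappa\rfloor$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:sharp}]
Let $h=\lceil3k/\ln k\rceil$, $q=\lfloor k/h\rfloor-2$ and $a=qh$.
For large $k$ we have $q\ge1$ and $k-3h\le a\le k-2h$.
Give every index $i\le0$ a default value $y_i$.
Handoffs at such indices are skipped, since they would return only default values.
For a position $p$, write
\[
U_p=(y_{p-a+1},\dots,y_p),\qquad V_p=(y_{p-2a+1},\dots,y_{p-a}).
\]

The agent uses two procedures.
\begin{itemize}
\item $\mathsf{Chunk}$ at $j$ returns $(y_{j-h+1},\dots,y_j)$.
With $p=j-h$, it obtains $U_p$ by requesting $\mathsf{Chunk}$ at $p-ih$ for $0\le i<q$.
It then runs $\mathsf{Step}_h(U_p)$ within its own session.
\item $\mathsf{Step}_e(U_p)$ at $j=p+e$ returns $V_p$ and $(y_{p+1},\dots,y_j)$.
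For $e=0$, it obtains $V_p$ by requesting $\mathsf{Chunk}$ at $p-ih$ for $q\le i<2q$.
For $e\ge1$, it first requests $\mathsf{Step}_{e-1}(U_p)$ at $j-1$, after which it knows $y_{p-2a+1},\dots,y_{j-1}$.
It then evaluates $\theta_j$ in one traversal.
The first $2a+e-1$ leaves are read from memory. The rest are read from a buffer of $h$ values, which is refilled by requesting $\mathsf{Chunk}$ at $p-ih$ for $i\ge2q$.
\end{itemize}
The root request is $\mathsf{Chunk}$, and correctness follows by induction on $j$.
There are $1+h\sigma^a\le\sigma^k$ requests.
Each reply holds at most $a+h\le k$ values, in a format known to the caller.

Let $x_n$ be the largest number of handoffs used by $\mathsf{Chunk}$ at a node $j\le nh$, with $x_n=0$ for $n\le0$.
The $2q$ nearest chunks are requested once each, and every other chunk is requested at most $h$ times. Hence
\[
x_n\le(h+1)+\sum_{i=1}^{2q}x_{n-i}+h\sum_{i>2q}x_{n-i}.
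\]
Put $\mu=\max\{4,h^{1/(2q)}\}$.
Then $\sum_{i\ge1}\mu^{-i}\le\frac13$ and $h\sum_{i>2q}\mu^{-i}\le\frac13$, so induction gives $x_n\le3(h+1)\mu^n$.
The rate is at most
\[
\frac{\ln\mu}{h}=\max\left\{\frac{\ln4}{h},\frac{\ln h}{2a}\right\}\le\frac{\ln k}{2(k-3h)}=(1+o(1))\frac{\ln k}{2k},
\]
where we used $(\ln4)/3<1/2$ and $h\le k$.
\end{proof}

\section{Lower Bound for Sampling Agents}
\label{app:sampling}

\begin{proof}[Proof of Theorem~\ref{thm:sampling}]
Let $T=T(N)$. We may assume that $T\le2^N$.
For a width $w$, put
\[
M=2^w,\quad V=wP,\quad \delta=\frac1{7T},\quad \eta=\frac{\delta}{R(1+VR)},\quad E=VR(1+VR)\log(1+1/\eta).
\]
Choose the least $w\ge2$ with $E\le M/2$.
Then $w=O(\log N)$ and $M=O(\log^2N\cdot\log(NT))$.

We use the Boolean layers from the proof of Theorem~\ref{thm:lower}.
Layer $0$ has $w$ output nodes.
Each later layer has $M$ helpers followed by $w$ output nodes, and can compute any function of the previous outputs.
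An \emph{$\ell$-entry} is a handoff at an output node of layer $\ell$, opened from a session beyond that layer.
Its \emph{port} is its node and request, so a layer has $V$ ports.
No $\ell$-entry contains another.

\medskip\noindent\textbf{The invariant.}
For each $\ell$, we fix all trees before the outputs of layer $\ell$.
We also choose a set $Y_\ell\subseteq\{0,1\}^w$ with $|Y_\ell|\ge M/2$ and, for each $u\in Y_\ell$, trees that give these outputs the values $u$.
Finally, we define a rule that \emph{marks} some $\ell$-entries.
The rule may use $u$, the run and the marks inside the entry, and fresh randomness.
It marks every entry that does not complete, and it has two properties:
\begin{enumerate}[(a)]
\item The probability that an $\ell$-entry at port $x$ completes unmarked with reply $r$ is the same for all $u\in Y_\ell$.
\item For $\ell\ge1$, an $\ell$-entry is \emph{faulty} with probability at most $\delta$. Faulty means that it completes, is marked, and contains at most one marked $(\ell-1)$-entry.
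\end{enumerate}
For $\ell=0$, let $Y_0=\{0,1\}^w$, use constant trees, and mark every entry.

\medskip\noindent\textbf{The inductive step.}
By (a), the probability that an $\ell$-entry at port $x'$ is marked does not depend on $u$.
Let $\nu_u(r'\mid x')$ be the probability that it completes with reply $r'$, given that it is marked. Set this to $0$ if it is never marked.

Let layer $\ell+1$ compute a function $f:Y_\ell\to\{0,1\}^w$.
Call an $(\ell+1)$-entry \emph{light} if it completes and contains at most one marked $\ell$-entry.
Such an entry depends on $u$ only through the $\ell$-entries it contains.
So the probability that an entry at port $x$ is light with reply $r$ has the form
\[
L_{f,u}(x,r)=A_f(x,r)+\sum_{x',r'}B_f(x,r,x',r')\,\nu_u(r'\mid x').
\]
Here $A_f$ is the probability of replying $r$ with no marked $\ell$-entry.
The number $B_f$ is the probability of replying $r$ with exactly one marked $\ell$-entry, located at port $x'$, when marked entries are made to reply $r'$.
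These numbers lie in $[0,1]$, and by (a) they do not depend on $u$.

Round all $VR(1+VR)$ of them down to multiples of $\eta$.
There are at most $2^E$ outcomes, and $E\le|Y_\ell|$.
Hence some set $F$ of at least $(M/2)^{|Y_\ell|}$ functions has a common outcome.
It follows that for some $u^*\in Y_\ell$, the set $Y_{\ell+1}=\{f(u^*):f\in F\}$ has at least $M/2$ elements.
Fix layer $\ell$ at $u^*$, and choose one $f\in F$ for each element of $Y_{\ell+1}$.

Let $L(x,r)=\min_{f\in F}L_{f,u^*}(x,r)$.
By the rounding, $L_{f,u^*}(x,r)-L(x,r)\le(1+VR)\eta$ for all $f\in F$.
Leave a light entry at port $x$ with reply $r$ unmarked with probability $L(x,r)/L_{f,u^*}(x,r)$, and mark the entry in every other case.
Property (a) then holds with the common probability $L(x,r)$.
An entry is faulty exactly when it is light and marked, which has probability at most $R(1+VR)\eta=\delta$.
This proves (b).

\medskip\noindent\textbf{The final graph.}
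Build the layers up to $\ell=\lfloor(N-w-1)/(M+w)\rfloor$, and append fixed nodes up to $N$.
Let node $N$ copy an output of layer $\ell$ on which two elements $u,u'\in Y_\ell$ differ.
By (a), the probability of stopping with a given answer and no marked $\ell$-entry is the same for $u$ and $u'$.
For one of these two graphs, this probability is therefore at most $1/2$ for the correct answer.
On that graph, with probability at least $2/3-1/2=1/6$, the run stops within $T$ actions and contains a marked $\ell$-entry.

Conditioned on the history when it is opened, each handoff is a faulty entry with probability at most $\delta$.
So the first $T$ handoffs include a faulty entry with probability at most $1/7$.
Hence some run with at most $T$ actions has a marked $\ell$-entry and no faulty entry.
In this run, each marked entry of a positive layer contains two disjoint marked entries of the layer below, and so $T\ge2^\ell$.

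Thus $\log T\ge N/(M+w)-2$.
Substituting the bound on $M$ gives $\log^2(NT)=\Omega(N/\log^2N)$, and so $\log T=\Omega(\sqrt N/\log N)$.
\end{proof}

\end{document}
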